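# The Critical Window of $m$-Power Regularized Least Squares Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exponent of a kernel regularizer can be chosen so that the regularization parameter need not depend on the smoothness of the target. For eigenvalues of order $j^{-1/p}$, the exponent $m=2p/(1+p)$ with $\lambda=n^{-1/(1+p)}$ has been proposed as a parameter-free algorithm. But the constant in front of $\lambda$ decides whether this algorithm learns at all. We compute the constant that separates inconsistency from optimal rates, and we determine what happens at that constant. For sufficiently smooth targets, the transition occupies a window of relative width $n^{-1/3}$. Inside it, the excess risk has order $n^{-1/3}$ for every $p$ and does not concentrate: after rescaling, it converges in law to the maximizer of an explicit Gaussian process with parabolic drift. We also show that smaller exponents cannot reach the optimal rate, and we find the rate they do reach.

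## I. Introduction

A regularizer must be strong enough to keep a learning algorithm from fitting the noise. For kernel ridge regression (KRR) this is a matter of orders of magnitude, since halving a rate-optimal regularization parameter changes only the constants in the risk bounds.

Audiffren and Kadri [1] studied the $m$-power regularized least squares regression algorithm ($m$-RLSR), whose penalty is $\lambda\|f\|_{\mathcal H}^m$ on a reproducing kernel Hilbert space (RKHS) $\mathcal H$. Steinwart, Hush and Scovel [2] had found a rate-optimal $\lambda$ for each $m\ge1$. Extrapolated to $m=2p/(1+p)$, their formula becomes $\lambda=n^{-1/(1+p)}$, and [1] proposes using this value without cross-validation. We ask how much of this penalty is needed, and what the algorithm does when it is given exactly that amount.

The closest earlier results are of two kinds. The first are sufficient conditions. Mendelson and Neeman [3] proved an oracle inequality for this exponent, with logarithmic factors and unspecified constants. In fixed design, van de Geer treated larger exponents [4] and obtained adaptation at this exponent for Sobolev penalties with a sufficiently large constant [5].

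The second is the theory of minimal penalties of Birgé and Massart [6], surveyed in [7]. For KRR in fixed design, Arlot and Bach [8] use a penalty computed from the Gram matrix. They locate a jump of the selected degrees of freedom to relative precision $\sqrt{\log n/n}$, without describing the estimator inside the jump. The $m$-power penalty does not depend on the design, and its transition turns out to have a different scale. Limit laws for selected dimensions go back at least to [9], and our limit is a smoothed relative of Chernoff's distribution [10].

Our contributions are the following:

- we compute the exact threshold on $\lambda$ between inconsistency and adaptive optimal rates (Theorem 1),
- we find the best rate attainable with each exponent below $2p/(1+p)$ (Theorem 2),
- as our main result, we identify the width of the transition and the limit law of the risk inside it (Theorem 3).

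## II. Problem Overview

We first fix the setting, then reduce $m$-RLSR to the choice of a dimension.

**Notation.** Let $\mathcal H$ be a separable RKHS with a bounded measurable kernel $k$, and put $k_x=k(x,\cdot)$. The data are $n$ independent copies $(x_i,y_i)$ of $(\mathbf X,\mathbf Y)$, with $y_i=f^*(x_i)+\varepsilon_i$ and $f^*\in L_2(\mathbb P_{\mathbf X})$. We write $K$ for the Gram matrix and $Y,F,\varepsilon$ for the vectors $(y_i)$, $(f^*(x_i))$, $(\varepsilon_i)$. The $L_2(\mathbb P_{\mathbf X})$, empirical and Euclidean norms are $\|\cdot\|_2$, $\|\cdot\|_n$ and $|\cdot|$. The excess risk is $\mathcal E(f)=\|f-f^*\|_2^2$.

Let $T=\mathbb E\,k_{\mathbf X}\otimes k_{\mathbf X}$, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$, and let $\hat T=\frac1n\sum_i k_{x_i}\otimes k_{x_i}$. The leverage function, effective dimension and approximation error are
$$\ell_\gamma(x)=\langle k_x,(T+\gamma)^{-1}k_x\rangle_{\mathcal H},\qquad N(\gamma)=\mathbb E\,\ell_\gamma(\mathbf X)=\sum_j\frac{\mu_j}{\mu_j+\gamma},$$
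$$A(\gamma)=\min_{f\in\mathcal H}\{\mathcal E(f)+\gamma\|f\|_{\mathcal H}^2\}.$$

Constants $c,C>0$ depend only on $k$, $m$ and the law of the data. We write $Z_n=\Omega_P(a_n)$ if $a_n/Z_n=O_P(1)$. A deterministic sequence $s=s_n$ is *moderate* if $s\to\infty$ and $s=O(n^{1-\zeta})$ for some $\zeta>0$.

**The algorithm.** For $0<m<2$ and a deterministic $\lambda=\lambda_n>0$, let $\hat f$ be any measurable choice of a global minimizer of
$$\frac1n\sum_{i=1}^n(y_i-f(x_i))^2+\lambda\|f\|_{\mathcal H}^m,\qquad f\in\mathcal H.\tag{1}$$
The following three hypotheses are in force throughout.

**Hypothesis 1.** The noise is independent of $\mathbf X$ and centered, with variance $\sigma^2$, a finite fourth moment and a bounded density.

**Hypothesis 2.** For some $a>0$ and $0<p<1$, we have $\mu_j\sim aj^{-1/p}$, and $\sup_x\ell_\gamma(x)\le C\gamma^{-p}$ for all $\gamma>0$.

**Hypothesis 3.** For some $0<\beta\le1$, we have $A(\gamma)\le C\gamma^\beta$ for all $\gamma>0$.

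The leverage bound is equivalent to the condition $\|f\|_\infty\le C\|f\|_{\mathcal H}^p\|f\|_2^{1-p}$ of [2], where the optimal learning rate is shown to be $n^{-\beta/(\beta+p)}$.

**The ridge path.** Put $D=a^p\pi p/\sin(\pi p)$. Comparison with an integral gives $N(\gamma)\sim D\gamma^{-p}$ as $\gamma\to0$. We therefore index the path by the nominal dimension $d=D\gamma^{-p}$, and set
$$\gamma_d=(D/d)^{1/p},\quad H_d=K(K+n\gamma_dI)^{-1},\quad N_d=N(\gamma_d),\quad \hat N_d=\operatorname{tr}H_d .$$
Let $\hat f_d$ be the KRR solution with penalty $\gamma_d\|f\|_{\mathcal H}^2$, with $\hat f_0=0$ and $H_0=0$. Note that $N_d\le\sup\ell_{\gamma_d}\le Cd$ for all $d$, and $N_d\sim d$ as $d\to\infty$.

**Lemma II.1.** *Let $q=m/(2-m)$, $r=q/p$ and*
$$\tau=\frac{q^q}{(1+q)^{1+q}}\,\frac{n\lambda^{1+q}}{\sigma^2D^r}.$$
*Then (1) has a minimizer, and each minimizer is $\hat f_{\hat d}$ for some $\hat d$ minimizing $Y^\top(I-H_d)Y+\sigma^2\tau d^r$ over $d\ge0$.*

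*Proof.* We use the standard variational form of a concave power (compare [5]):
$$\lambda\|f\|_{\mathcal H}^m=\min_{d\ge0}\{\gamma_d\|f\|_{\mathcal H}^2+\sigma^2\tau d^r/n\},\qquad \infty\cdot0=0.$$
Insert this in (1) and minimize first over $f$. The unique minimizer is $\hat f_d$, and the value is $1/n$ times the stated criterion. That criterion is continuous and tends to infinity with $d$. ∎

**Signal and noise.** Dividing the outputs by $\sigma$ while keeping $\tau$ fixed, we assume $\sigma=1$ in all remaining proofs. Then $\hat d$ minimizes $S_d-Q_d+\tau d^r$, where
$$Q_d=\varepsilon^\top H_d\varepsilon,\qquad S_d=\hat A_d+2L_d,$$
$$\hat A_d=F^\top(I-H_d)F,\qquad L_d=\varepsilon^\top(I-H_d)F.$$
Here $Q_d$ is nondecreasing and $\hat A_d$ is nonincreasing. We split
$$Q_d=N_d-b_d+U_d,\qquad b_d=N_d-\mathbb E\hat N_d,\qquad U_d=Q_d-\mathbb EQ_d.\tag{2}$$

**Sampling error.** Let $\Delta_d=(T+\gamma_d)^{-1/2}(\hat T-T)(T+\gamma_d)^{-1/2}$. Bernstein's inequality (Appendix A) shows that, for moderate $s$ and fixed $\eta>0$,
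$$\mathbb P(\|\Delta_s\|>\eta)\ \text{ decays faster than every power of }n.\tag{3}$$
When $\|\Delta_s\|\le\eta$, all $g\in\mathcal H$ and $\gamma\ge\gamma_s$ satisfy
$$\big|\|g\|_n^2-\|g\|_2^2\big|\le\eta\,(\|g\|_2^2+\gamma\|g\|_{\mathcal H}^2).\tag{4}$$

## III. Threshold Analysis

In this section we locate the transition, in $\lambda$ and in $m$. Define
$$m_*=\frac{2p}{1+p},\qquad \lambda_n^*=(1+p)\left(\frac{\sigma^2D}{p^p\,n}\right)^{1/(1+p)}.$$
For $m=m_*$ we have $r=1$ and $\tau=(\lambda_n/\lambda_n^*)^{1+p}$.

**Theorem 1 (Critical constant).** *Let $m=m_*$ and $\lambda_n/\lambda_n^*\to u\in[0,\infty)$.*

*(a) If $u>1$, then $\mathcal E(\hat f)=O_P(n^{-\beta/(\beta+p)})$.*

*(b) If $u<1$, then $\mathcal E(\hat f)=\Omega_P(1)$, even when $f^*=0$.*

**Theorem 2 (Critical exponent).** *Let $m<m_*$ and*
$$\alpha=\frac{m\beta}{p\,(2\beta+m(1-\beta))}<\frac{\beta}{\beta+p}.$$
*Some sequence $\lambda_n$ gives $\mathcal E(\hat f)=O_P(n^{-\alpha})$. If $\beta<1$ and $A(\gamma)\ge c\gamma^\beta$ for $\gamma\le1$, then every sequence $\lambda_n$ gives $\mathcal E(\hat f)=\Omega_P(n^{-\alpha})$.*

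For $\beta<1$, the target with coefficients $j^{-(1+\beta/p)/2}$ in the $L_2$ eigenbasis satisfies both bounds on $A$.

The proofs use three estimates, which are established in the Appendix.

**Lemma III.1 (Noise).**

*(i) There is a constant $C_0$ such that $0\le b_d\le C_0d^2/n$ for all $d$ and $n$.*

*(ii) For all $d,d'\ge0$ and $s>0$,*
$$\mathbb E(U_d-U_{d'})^2\le C(\sqrt d-\sqrt{d'})^2,\quad \mathbb E\sup_{d\le s}|U_d|\le C\sqrt s,\quad \mathbb E\sup_{d\ge s}\frac{|U_d|}d\le\frac C{\sqrt s}.$$

*(iii) For moderate $s$, $\operatorname{Var}\hat N_s\le\mathbb E\sum_i(H_s)_{ii}^2=o(s)$.*

**Lemma III.2 (Signal).** *For $s\ge2$ there is a random variable $R_s\ge0$ with $\mathbb ER_s\le C(ns^{-\beta/p}+\log s)$ such that*
$$S_d\ge\tfrac12\hat A_d-R_s\quad(d\ge0),\qquad S_d\le R_s\quad(d\ge s).$$

**Lemma III.3 (Risk along the path).**

*(i) For moderate $s$, uniformly over $d\le s$,*
$$n\mathcal E(\hat f_d)\le16\hat A_d+O_P(s+ns^{-\beta/p}).$$

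*(ii) For moderate $s$, $\operatorname{tr}H_{ts}^2/s\to(1-p)t$. If also $ns^{-\beta/p}=o(s)$, then $n\mathcal E(\hat f_{ts})/s\to(1-p)t$. Both limits hold in probability, locally uniformly in $t\in(0,\infty)$.*

*(iii) For every $\delta>0$, $\inf_{d\ge\delta n}\mathcal E(\hat f_d)=\Omega_P(1)$.*

Part (iii) is related to the inconsistency of overfitting in Sobolev spaces [11], [12]. We need it for general kernels and for all small ridge parameters at once.

Lemma III.2 and the minimality of $\hat d$ give
$$\tfrac12\hat A_{\hat d}+\tau\hat d^{\,r}-Q_{\hat d}\le\tau d^r-Q_d+2R_s\qquad(d\ge s).\tag{5}$$
Also, (2), Lemma III.1 and $Q_d\le|\varepsilon|^2$ give, whenever $s\to\infty$,
$$\sup_{d\ge s}\frac{Q_d}{\min(d,n)}\le1+o_P(1).\tag{6}$$

**Lemma III.4.**

*(i) Let $s$ be moderate with $ns^{-\beta/p}=O(\tau s^r)$. If $\liminf_n\inf_{d\ge s}\tau d^r/\min(d,n)>1$, then $\mathcal E(\hat f)=O_P(\tau s^r/n)$.*

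*(ii) If $\limsup_n\tau(\delta n)^r/n<\delta-C_0\delta^2$ for some $\delta>0$, then $\mathcal E(\hat f)=\Omega_P(1)$.*

*Proof.* (i) Eventually $s\le\tau s^r$, so $Q_s+R_s=O_P(\tau s^r)$. By (6) there is $\eta>0$ such that, with probability tending to one, $Q_d\le Q_s+(1-\eta)\tau d^r$ for all $d\ge0$. Then (5) with $d=s$ gives $\hat A_{\hat d}+\tau\hat d^{\,r}=O_P(\tau s^r)$. In particular $\hat d=O_P(s)$. Apply Lemma III.3(i) at a large constant multiple of $s$.

(ii) Take $d=s=\delta n$ in (5). We have $R_s=o_P(n)$ and $Q_s\ge(\delta-C_0\delta^2)n-o_P(n)$. Hence, for some $\eta>0$, $Q_{\hat d}\ge2\eta n$ with probability tending to one. By (6) and monotonicity, $\mathbb P(\hat d\ge\eta n)\to1$. Apply Lemma III.3(iii). ∎

*Proof of Theorem 1.* For (a), use Lemma III.4(i) with $s=n^{p/(\beta+p)}$. For (b), use Lemma III.4(ii) with a small $\delta$. ∎

*Proof of Theorem 2.* Here $r<1$. Put $s=n^{q/(q+\beta)}$, so that
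$$s^{-\beta/p}=(s/n)^r=n^{-\alpha}\ge s/n.$$
The choice $\tau=2n^{1-r}$ gives $\tau d^r\ge2\min(d,n)$, and Lemma III.4(i) yields the upper bound.

For the lower bound we may pass to subsequences. If $\tau/n^{1-r}\to0$, Lemma III.4(ii) applies. Otherwise we may assume $\tau\ge\tau_0n^{1-r}$ for some $\tau_0>0$. Choose $\delta>0$ so small that $\tau d^r\ge4d$ for $d\le\delta n$.

The event $\hat d\ge\delta n$ is covered by Lemma III.3(iii). On its complement, (6) gives $Q_{\hat d}\le Q_s+\frac12\tau\hat d^{\,r}$ except with vanishing probability, so (5) gives $\hat d=O_P(s)$. The norm $\|\hat f_d\|_{\mathcal H}$ is nondecreasing in $d$, and
$$n\gamma_d\|\hat f_d\|_{\mathcal H}^2=Y^\top H_d(I-H_d)Y\le2(\hat A_d+Q_d).$$
Evaluate this at a constant multiple of $s$ and use $\mathbb E\hat A_d\le nA(\gamma_d)$ (Appendix C). We get $\|\hat f\|_{\mathcal H}^2=O_P(\gamma_s^{\beta-1})$ on this event. For $0<\eta<1$, the definition of $A$ now gives
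$$\mathcal E(\hat f)\ge A(\eta\gamma_s)-\eta\gamma_s\|\hat f\|_{\mathcal H}^2\ge\gamma_s^\beta\,\big(c\eta^\beta-\eta\,O_P(1)\big).$$
Since $\beta<1$ and $\gamma_s^\beta\asymp n^{-\alpha}$, taking $\eta$ small completes the proof. ∎

## IV. Critical Window Analysis

At $\lambda_n=\lambda_n^*$ the penalty cancels the leading term of $Q_d$. To describe what remains, we need second-order information on the kernel.

**Hypothesis 4.** As $\gamma\to0$, we have $N(\gamma)=D\gamma^{-p}+o(\gamma^{-p/2})$ and $\mathbb E\,\ell_\gamma(\mathbf X)^2/N(\gamma)^2\to\rho$.

Necessarily $1\le\rho<\infty$. Let $B$ be a standard Brownian motion. Define $W(0)=0$ and
$$W(t)=\sqrt{\frac{2\sin\pi p}{\pi p}}\int_0^\infty\frac{\mathrm dB(u)}{1+(u/t)^{1/p}},$$
$$\Xi_\theta=\operatorname*{arg\,max}_{t\ge0}\{W(t)-\theta t-p\rho\,t^2\}.$$

**Theorem 3 (Critical window).** *Assume Hypotheses 1–4 with $\beta>p$. Let $m=m_*$ and*
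$$\lambda_n=\lambda_n^*\,(1+\theta_nn^{-1/3})^{1/(1+p)}.$$

*(a) If $\theta_n\to\theta\in\mathbb R$, then*
$$\big(n^{-2/3}\hat d,\ n^{1/3}\mathcal E(\hat f)\big)\ \xrightarrow{\ \mathrm{law}\ }\ \big(\Xi_\theta,\ \sigma^2(1-p)\,\Xi_\theta\big).$$
*The maximizer $\Xi_\theta$ is almost surely unique, positive and finite, and it is not constant.*

*(b) If $\theta_n\to-\infty$ and $|\theta_n|=O(n^{1/3-\zeta})$ for some $\zeta>0$, then*
$$\frac{n^{1/3}\mathcal E(\hat f)}{|\theta_n|}\to\frac{\sigma^2(1-p)}{2p\rho}\quad\text{in probability}.$$

*(c) If $\theta_n\to+\infty$ and $\theta_n=O(n^{1/3})$, then $n^{1/3}\mathcal E(\hat f)\to0$ in probability.*

The theorem covers every $f^*\in\mathcal H$, since then $\beta=1$. The limit does not depend on $f^*$, and it depends on the noise only through $\sigma^2$.

The next two lemmas identify the competing terms. A random sample loses about $p\rho d^2/n$ effective dimensions, while the noise fluctuates on the scale $\sqrt d$. These balance when $d$ has order $n^{2/3}$.

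**Lemma IV.1 (Drift).** *Under Hypothesis 4, there is $d_0$ such that $b_d\ge cd^2/(n+d)$ for all $n$ and $d\ge d_0$. For moderate $d$, we have $b_d\sim p\rho\,d^2/n$.*

*Proof.* Write $\gamma=\gamma_d$, $G=\gamma(T+\gamma)^{-1}$, $z=(T+\gamma)^{-1/2}k_{\mathbf X}$ and $\bar\ell=\sup\ell_\gamma$. Then $\Delta=\Delta_d$ is the average of $n$ independent copies of the centered trace-class operator $\xi=z\otimes z-(I-G)$. The resolvent identity gives $N_d-\hat N_d=\operatorname{tr}G[(I+\Delta)^{-1}-I]$. Since $\mathbb E\Delta=0$,
$$b_d=\mathbb E\operatorname{tr}G\Delta^2(I+\Delta)^{-1}\ge0.\tag{7}$$
This identity does not use Hypothesis 4.

Put $V=\mathbb E\operatorname{tr}G\xi^2$. We have $\|z\|^2=\ell_\gamma(\mathbf X)$ and $\langle z,Gz\rangle=-\gamma\partial_\gamma\ell_\gamma(\mathbf X)$. Hence
$$V=-\tfrac\gamma2\,\partial_\gamma\mathbb E\ell_\gamma^2-\operatorname{tr}G(I-G)^2 .$$
The last trace lies in $[0,N_d]$. The function $\gamma\mapsto\mathbb E\ell_\gamma^2$ is convex and asymptotic to $\rho D^2\gamma^{-2p}$. Bounding its derivative by difference quotients shows that this asymptotic relation may be differentiated. Thus $V\sim p\rho d^2$ as $d\to\infty$.

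Independence, centering and $\xi\preceq\bar\ell I$ give
$$\mathbb E\operatorname{tr}G\Delta^2=\frac Vn,\qquad \mathbb E\operatorname{tr}G\Delta^3=\frac{\mathbb E\operatorname{tr}G\xi^3}{n^2}\le\frac{\bar\ell V}{n^2}.$$
For $x>-1$ and $\chi>0$ we have $(1+x)^{-1}\ge2\chi-\chi^2(1+x)$. Using this in (7) with $\chi=n/(n+\bar\ell)$ yields
$$b_d\ge\frac V{n+\bar\ell}.$$
Since $\bar\ell\le Cd$, this proves both required lower bounds.

For the upper bound, the event $\|\Delta\|\le\eta<1$ contributes at most $V/(n(1-\eta))$ to (7). We always have $I+\Delta\succeq G\succeq\gamma(\mu_1+\gamma)^{-1}I$ and $\|\Delta\|_{\mathrm{HS}}\le2\bar\ell$. For moderate $d$, the trace in (7) is therefore bounded by a power of $n$, and by (3) the complementary event contributes $o(1/n)$. Let $\eta\to0$. ∎

**Lemma IV.2 (Fluctuations).** *The process $t\mapsto n^{-1/3}U_{tn^{2/3}}$ converges in law to $W$, locally uniformly on $[0,\infty)$. The variable $\Xi_\theta$ has the properties stated in Theorem 3(a).*

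*Proof.* Put $s=n^{2/3}$. Lemma III.1(ii) and Kolmogorov's criterion, applied in the variable $\sqrt t$, give tightness.

For $t\ne t'$, put $w=t^{-1/p}$ and $w'=t'^{-1/p}$. Partial fractions give
$$H_{ts}H_{t's}=\frac{wH_{ts}-w'H_{t's}}{w-w'}.$$
By Lemma III.1, $\hat N_{ts}/s\to t$ in probability, so
$$\frac2s\operatorname{tr}H_{ts}H_{t's}\to2\,\frac{wt-w't'}{w-w'}=\mathbb E\,W(t)W(t').\tag{8}$$
The equality follows from the same partial fractions, applied to the integrands defining $W$. For $t=t'$, the limit $2(1-p)t=\mathbb EW(t)^2$ comes from Lemma III.3(ii).

Fix coefficients $a_l$ and times $t_l$, and let $M=s^{-1/2}\sum_la_lH_{t_ls}$. Let $M^\circ$ be $M$ with its diagonal set to zero. Then
$$s^{-1/2}\sum_la_lU_{t_ls}=\varepsilon^\top M^\circ\varepsilon+\sum_iM_{ii}(\varepsilon_i^2-1)+(\operatorname{tr}M-\mathbb E\operatorname{tr}M).$$
By Lemma III.1(iii), the last two terms and $\sum_iM_{ii}^2$ are $o_P(1)$. Also $\|M^\circ\|=O(s^{-1/2})$, and (8) identifies the limit of $2\operatorname{tr}(M^\circ)^2$. Apply de Jong's theorem (Appendix A) conditionally on the inputs, along subsequences on which this limit holds almost surely. This gives convergence of the finite-dimensional laws.

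Integration by parts writes $W(t)$ as a constant times $\int_0^\infty B(tu)\varphi(u)\,\mathrm du$, where $\varphi=-\partial_u(1+u^{1/p})^{-1}$ is a probability density with finite mean. So $W$ is continuous and grows at most linearly, and the maximum defining $\Xi_\theta$ is attained. The increments of $W$ are nondegenerate, so the maximizer is unique (Appendix A).

For positivity, take $t_l=\eta^l$ for $1\le l\le j$ and let $\eta\to0$. By (8), the variables $(W(t_l)-\theta t_l-p\rho t_l^2)/\sqrt{t_l}$ converge jointly to independent, nondegenerate, centered Gaussians. Hence $\mathbb P(\Xi_\theta=0)\le2^{-j}$ for every $j$.

Finally, if $\Xi_\theta=t_0>0$ almost surely, the mean-square derivative $W'(t_0)$ would equal the constant $\theta+2p\rho t_0$. But it has positive variance. ∎

*Proof of Theorem 3.* Let $\omega=1$ in case (a) and $\omega=|\theta_n|$ in case (b). Put $s=\omega n^{2/3}$, which is moderate, and $h=s^2/n$. Since $\tau=1+\theta_nn^{-1/3}$, (2) gives
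$$\Phi_n(t):=\frac{\tau ts-Q_{ts}}h=\frac{\theta_n}\omega t+\frac{b_{ts}}h+\frac{ts-N_{ts}}h-\frac{U_{ts}}h .$$

*Convergence.* Note that $\sqrt s/h=\omega^{-3/2}$. Locally uniformly on $[0,\infty)$, the second term tends to $p\rho t^2$, by Lemma IV.1 and, near zero, Lemma III.1(i). The third tends to zero by Hypothesis 4. For the fourth, use Lemma IV.2 in case (a) and Lemma III.1(ii) in case (b). Thus $\Phi_n$ converges in law, locally uniformly, to
$$\theta t+p\rho t^2-W(t)\ \text{ in case (a)},\qquad -t+p\rho t^2\ \text{ in case (b)}.$$

*Removal of the signal.* Since $\beta>p$, we can choose $s_0=n^{2/3-\zeta'}$ with $\zeta'>0$ so small that $ns_0^{-\beta/p}=o(n^{1/3})$. Then $R_{s_0}=o_P(n^{1/3})$. With $\hat t=\hat d/s$, inequality (5) gives
$$\Phi_n(\hat t)\le\inf_{t\ge s_0/s}\Phi_n(t)+o_P(1)=\inf_{t\ge0}\Phi_n(t)+o_P(1).\tag{9}$$
The equality holds because $s_0/s\to0$ and the limit processes are continuous and vanish at zero.

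*Tightness.* Fix $\kappa\ge1$. For large $n$ and all $t\ge\kappa$, Lemma IV.1 gives
$$\frac{b_{ts}}{th}\ge\frac{c\,tn}{n+ts}\ge\frac{c\,\kappa n}{n+\kappa s}\ge\frac{c\kappa}2.$$
By Hypothesis 4 and Lemma III.1(ii), the other terms of $\Phi_n(t)/t$ are $O_P(1)$ uniformly over $t\ge1$. Therefore
$$\Phi_n(t)\ge t\,(c\kappa/2-O_P(1))\qquad(t\ge\kappa),\tag{10}$$
where the $O_P(1)$ does not depend on $\kappa$. Since $\Phi_n(0)=0$, (9) and (10) show that $\hat t$ is tight.

The argmax theorem (Appendix A) gives $\hat t\to\Xi_\theta$ in law in case (a), and $\hat t\to1/(2p\rho)$ in probability in case (b). Both limits are positive. Hence Lemma III.3(ii) gives $n\mathcal E(\hat f)/s=(1-p)\hat t+o_P(1)$, which proves (a) and (b).

*Case (c).* The convergence of $\Phi_n$ and (10), taken with $\theta_n=0$, show that $\inf_d(d-Q_d)\ge-O_P(n^{1/3})$ and $s_0-Q_{s_0}=o_P(n^{1/3})$. With $\delta=\theta_nn^{-1/3}=O(1)$, inequality (5) at $d=s_0$ becomes
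$$\tfrac12\hat A_{\hat d}+\delta\hat d\le\delta s_0+O_P(n^{1/3}).$$
Thus $\hat A_{\hat d}=o_P(n^{2/3})$ and $\hat d=O_P(s_0+n^{2/3}/\theta_n)$. Lemma III.3(i) gives $n\mathcal E(\hat f)=o_P(n^{2/3})$. ∎

## V. Examples

### A. The Brownian kernel

Let $k(x,x')=\min(x,x')$, with $\mathbf X$ uniform on $[0,1]$. The eigenvalues are $\mu_j=\pi^{-2}(j-\frac12)^{-2}$, with eigenfunctions $\sqrt2\sin(\pi(j-\frac12)x)$. Hence
$$N(\gamma)=\frac{\tanh(\gamma^{-1/2})}{2\sqrt\gamma},\qquad \ell_\gamma(x)=\sum_j\frac{\mu_j}{\mu_j+\gamma}\big(1-\cos((2j-1)\pi x)\big).$$
It follows that $\ell_\gamma\le2N(\gamma)$ and $\mathbb E\ell_\gamma^2=N(\gamma)^2+O(N(\gamma))$. Hypotheses 2 and 4 hold with $p=D=\frac12$ and $\rho=1$.

The parameter-free choice of [1] is $m=2/3$, $\lambda=n^{-2/3}$, whereas $\lambda_n^*=3(\sigma^2/(4n))^{2/3}$. The two agree when $\sigma^2=4/(3\sqrt3)\approx0.77$. For every $f^*\in\mathcal H$, the parameter-free algorithm behaves as follows.

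| Noise variance | Excess risk |
|---|---|
| $\sigma^2<4/(3\sqrt3)$ | $O_P(n^{-2/3})$, the optimal rate |
| $\sigma^2=4/(3\sqrt3)$ | $n^{1/3}\mathcal E(\hat f)\to\frac{\sigma^2}2\operatorname{arg\,max}_{t\ge0}\{W(t)-t^2/2\}$ in law |
| $\sigma^2>4/(3\sqrt3)$ | bounded away from zero in probability |

Here $W$ has covariance $2tt'/(t+t')$. In particular, the algorithm is inconsistent for standard Gaussian noise. It is also inconsistent for $f^*=0$ and noise uniform on $\{0.9\le|u|\le1\}$, where $|\mathbf Y|\le1$. So the guarantee of [2] does not extend to $m=m_*$ with an arbitrary constant.

### B. Periodic Sobolev spaces

Let $\mathbf X$ be uniform on the $\nu$-dimensional torus. Take the translation-invariant kernel with eigenvalues $(1+|2\pi j|^{2l})^{-1}$, $j\in\mathbb Z^\nu$, where $l>\nu/2$ is an integer. Lattice point counting gives $p=\nu/(2l)$. The leverage function is constant in $x$, so Hypothesis 2 holds and $\rho=1$.

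With $\phi(u)=(1+|2\pi u|^{2l})^{-1}$ and $h=(\gamma/(1+\gamma))^{1/(2l)}$, we have $N(\gamma)=(1+\gamma)^{-1}\sum_j\phi(hj)$. The function $\phi$ is smooth and all its derivatives are integrable, so Poisson summation gives $N(\gamma)=\gamma^{-p}\int\phi+o(1)$. All three theorems therefore apply in every dimension.

## VI. Conclusion

The exponent $2p/(1+p)$ is the smallest at which $m$-RLSR attains optimal rates across smoothness classes. At this exponent, tuning needs no knowledge of the smoothness of the target, but $\lambda$ must exceed an explicit level set by the noise and the spectrum. At that level, overfitting is restrained only by the loss of effective dimension under random sampling, which produces the rate $n^{-1/3}$ and a random limit.

These results concern global minimizers and polynomial spectra. They do not cover local descent methods or the Gaussian kernels used in the experiments of [1]. The critical law for $\beta\le p$ is left open.

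## Appendix

### A. Results recalled

**Bernstein's inequality** ([13], [14, Ch. 7]). Let $\xi_i$ be i.i.d. centered self-adjoint operators with $\|\xi_i\|\le L$ and $\mathbb E\xi_i^2\preceq\Sigma$, where $\Sigma$ is trace class. For $\eta\ge\sqrt{\|\Sigma\|/n}+L/(3n)$ and an absolute constant $C$,
$$\mathbb P\Big(\Big\|\frac1n\sum_i\xi_i\Big\|>\eta\Big)\le C\,\frac{\operatorname{tr}\Sigma}{\|\Sigma\|}\exp\Big(-\frac{n\eta^2/2}{\|\Sigma\|+L\eta/3}\Big).$$
Taking $L=\sup\ell_{\gamma_s}\le Cs$ and $\Sigma=LT(T+\gamma_s)^{-1}$ gives (3).

**Quadratic forms** ([15, Thm. 5.2]). Let $\varepsilon_i$ be i.i.d. with a fixed centered law of variance one. Let $M_n$ be symmetric with zero diagonal. If $\|M_n\|\to0$ and $2\operatorname{tr}M_n^2\to v$, then $\varepsilon^\top M_n\varepsilon$ converges in law to $\mathcal N(0,v)$.

**Projections** ([16, Thm. 1.1]). If a random vector has independent coordinates with densities bounded by $L$, its orthogonal projection on any $j$-dimensional subspace has density at most $(CL)^j$, with $C$ absolute.

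**Unique maximizers** ([10, Lemma 2.6]). A continuous Gaussian process on a $\sigma$-compact metric space, whose increments between distinct points have positive variance, almost surely has at most one maximizer.

**Argmax theorem** ([17, Thm. 3.2.2]). Suppose processes on $[0,\infty)$ converge in law, locally uniformly, to a continuous process with a unique maximizer. Then any tight sequence that maximizes them up to $o_P(1)$ converges in law to that maximizer.

Below we write $M_d=H_d(I-H_d)$, so that $\partial_dH_d=M_d/(pd)$.

### B. Proof of Lemma III.1

Put $\gamma=\gamma_d$, $\hat T_i=\hat T-k_{x_i}\otimes k_{x_i}/n$ and $\psi_i=\langle k_{x_i},(\hat T_i+\gamma)^{-1}k_{x_i}\rangle/n$. The Sherman–Morrison formula gives $(H_d)_{ii}=\psi_i/(1+\psi_i)$.

(i) Nonnegativity is (7). If $k_{x_i}\ne0$, then
$$1/\psi_i=n\inf\{\langle f,(\hat T_i+\gamma)f\rangle:f(x_i)=1\}.$$
Since $\mathbb E\hat T_i\preceq T$, this gives $\mathbb E[1/\psi_i\mid x_i]\le n/\ell_\gamma(x_i)$. By Jensen's inequality,
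$$\mathbb E[(H_d)_{ii}\mid x_i]\ge\frac{\ell_\gamma(x_i)}{n+\ell_\gamma(x_i)}\ge\frac{\ell_\gamma(x_i)}n-\frac{\ell_\gamma(x_i)^2}{n^2}.$$
This also holds when $k_{x_i}=0$. Summing gives $b_d\le\mathbb E\ell_\gamma^2/n\le C_0d^2/n$.

(ii) Let $\partial=-\gamma\partial_\gamma$ and $\Lambda=\log\det(I+\hat T/\gamma)$. Then $\partial\Lambda=\hat N_d$ and $\partial^2\Lambda=\operatorname{tr}M_d$. Replacing $\hat T$ by $\hat T_i$ lowers $\Lambda$ by $\log(1+\psi_i)$. The spectral theorem gives $|\partial\psi_i|\le\psi_i$ and $|\partial^2\psi_i|\le\psi_i$. So this replacement changes $\hat N_d$ by at most $(H_d)_{ii}$, and $\operatorname{tr}M_d$ by at most $2(H_d)_{ii}$. The Efron–Stein inequality yields
$$\operatorname{Var}\hat N_d\le\mathbb E\sum_i(H_d)_{ii}^2,\qquad\operatorname{Var}(\operatorname{tr}M_d)\le4\,\mathbb E\hat N_d\le Cd.\tag{11}$$

Given the inputs, $\varepsilon^\top M_d\varepsilon$ has mean $\operatorname{tr}M_d$ and variance at most $C\operatorname{tr}M_d^2\le C\hat N_d$. Since $pd\,\partial_dU_d=\varepsilon^\top M_d\varepsilon-\mathbb E\operatorname{tr}M_d$, we obtain $\mathbb E(\partial_dU_d)^2\le C/d$. Integration, with $U_0=0$, gives the first two bounds. Summing the second over the intervals $[2^js,2^{j+1}s]$ gives the third.

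(iii) If $\|\Delta_s\|\le\frac12$, then $(H_s)_{ii}\le2\ell_{\gamma_s}(x_i)/n$. By (3), $\mathbb E\sum_i(H_s)_{ii}^2\le Cs^2/n+o(1)=o(s)$. Combine this with (11). ∎

### C. Proof of Lemma III.2

We have $\hat A_d=n\min_f\{\|f-f^*\|_n^2+\gamma_d\|f\|_{\mathcal H}^2\}$, so $\mathbb E\hat A_d\le nA(\gamma_d)\le Cnd^{-\beta/p}$. With the convention $0/0=0$, define
$$\Theta_u=\frac{(\varepsilon^\top M_uF)^2}{F^\top M_uF},\qquad R_s=\hat A_s+2\sup_{d\ge s}|L_d|+\frac2p\int_0^s\Theta_u\frac{\mathrm du}u .$$
Both inequalities are immediate for $d\ge s$. For $d\le s$,
$$S_d-\tfrac12\hat A_d=\tfrac12\hat A_s+2L_s+\frac1p\int_d^s\Big(\tfrac12F^\top M_uF+2\varepsilon^\top M_uF\Big)\frac{\mathrm du}u .$$
Completing the square shows that the bracket is at least $-2\Theta_u$. Hence the right side is at least $-R_s$.

It remains to bound $\mathbb ER_s$. Given the inputs, $\Theta_u$ has mean at most $\|M_u\|\le\min(1,\hat N_u)$. The integral in $R_s$ therefore has mean at most $C\log s$. Both $\mathbb EL_u^2$ and $\mathbb E(\varepsilon^\top M_uF)^2$ are at most $\mathbb E\hat A_u$, so
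$$\mathbb E\sup_{d\ge s}|L_d|\le\mathbb E|L_s|+\frac1p\int_s^\infty\mathbb E|\varepsilon^\top M_uF|\frac{\mathrm du}u\le C\sqrt{ns^{-\beta/p}}.$$
Conclude with $\sqrt v\le1+v$. ∎

### D. Proof of Lemma III.3

Write $\hat f_d=\bar f_d+g_d$, where the two terms are the KRR solutions for the outputs $F$ and $\varepsilon$. Then $n\|g_d\|_n^2=\varepsilon^\top H_d^2\varepsilon$ and
$$\|\bar f_d-f^*\|_n^2+\gamma_d\|\bar f_d\|_{\mathcal H}^2=\frac{\hat A_d}n,\qquad\|g_d\|_n^2+\gamma_d\|g_d\|_{\mathcal H}^2=\frac{Q_d}n.\tag{12}$$

(i) Let $f_0$ attain $A(\gamma_s)$, and apply (4) with $\eta=\frac12$ to $f-f_0$. With probability tending to one, all $f\in\mathcal H$ satisfy
$$\mathcal E(f)\le8\big(\|f-f^*\|_n^2+\gamma_s\|f\|_{\mathcal H}^2\big)+Z,\tag{13}$$
where $Z=8(\|f_0-f^*\|_n^2+\gamma_s\|f_0\|_{\mathcal H}^2)+2A(\gamma_s)$ has mean $10A(\gamma_s)$. For $d\le s$, (12) then gives $n\mathcal E(\hat f_d)\le16(\hat A_d+Q_s)+nZ$. Finally, $\mathbb EQ_s\le Cs$.

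(ii) By Lemma III.1, $Q_{ts}/s\to t$ and $\hat N_{ts}/s\to t$ in probability. Put $w=t^{-1/p}$. The function $w\mapsto wQ_{ts}/s$ is concave, has derivative $\varepsilon^\top H_{ts}^2\varepsilon/s$, and converges pointwise in probability to $w^{1-p}$. Its derivative therefore converges to $(1-p)t$, locally uniformly by monotonicity. The same argument with $\hat N$ in place of $Q$ gives the limit of $\operatorname{tr}H_{ts}^2/s$.

Now let $t\in[1/\kappa,\kappa]$. On the event $\|\Delta_{\kappa s}\|\le\eta$, (4) and (12) give
$$n\,\big|\|g_{ts}\|_2^2-\|g_{ts}\|_n^2\big|\le\frac\eta{1-\eta}Q_{\kappa s}.$$
As $\eta$ is arbitrary, $n\|g_{ts}\|_2^2/s\to(1-p)t$ uniformly. If $ns^{-\beta/p}=o(s)$, then (13) at $\kappa s$ gives $n\mathcal E(\bar f_{ts})\le8\hat A_{s/\kappa}+o_P(s)=o_P(s)$. The triangle inequality completes the proof.

(iii) Decreasing $\delta$ only lowers the infimum. It is therefore enough to find, for each small $\delta$, an $\eta>0$ such that
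$$\limsup_n\mathbb P\Big(\inf_{d\ge\delta n}\mathcal E(\hat f_d)<\eta^2\Big)\le C\delta,$$
with $C$ independent of $\delta$. Put $s=\delta n$ and $K_\gamma=K+n\gamma I$. Let $J_d:\mathbb R^n\to L_2(\mathbb P_{\mathbf X})$ be the linear map sending an output vector to its KRR solution.

*Step 1: many large singular values.* By Hypothesis 2, for large $n$ the operator $T$ has at least $2c_0s$ eigenvalues above $2\gamma_s$, where $c_0>0$ depends only on $p$. Also $\mathbb E\|\Delta_s\|_{\mathrm{HS}}^2\le\mathbb E\ell_{\gamma_s}^2/n\le C\delta s$. So, outside an event of probability $C\delta$, at most $c_0s/2$ eigenvalues of $\Delta_s$ exceed $\frac14$ in modulus. Fix such inputs. Then (4) holds, with $\frac14$ in place of $\eta$ and with $\gamma=\gamma_s$, on a subspace $\mathcal H_0$ of codimension at most $c_0s/2$.

If $g\in\mathcal H_0$ lies in the span of those eigenvectors of $T$, then $\|g\|_n^2\ge\gamma_s\|g\|_{\mathcal H}^2$. By the min–max principle, $\hat T$, and hence $K/n$, has at least $3c_0s/2$ eigenvalues that are at least $\gamma_s$.

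For $y$ in the span of the corresponding eigenvectors of $K$, the KRR solution $g=J_sy$ satisfies $\|g\|_n^2\ge|y|^2/(4n)$ and $\gamma_s\|g\|_{\mathcal H}^2\le\|g\|_n^2$. If moreover $g\in\mathcal H_0$, then
$$\|g\|_2^2\ge\tfrac35\|g\|_n^2\ge|y|^2/(7n).$$
Thus $nJ_s^*J_s$ has at least $j=\lceil c_0s\rceil$ eigenvalues that are at least $\frac17$. The same holds for $nJ_d^*J_d$ for every $d\ge s$, because $J_s=J_dK_{\gamma_d}K_{\gamma_s}^{-1}$ and $\|K_{\gamma_d}K_{\gamma_s}^{-1}\|\le1$.

*Step 2: a small net for the whole path.* Define
$$\Pi_d=(I+nJ_d^*J_d)^{-1}nJ_d^*J_d,\qquad v_d=(I+nJ_d^*J_d)^{-1}nJ_d^*f^*.$$
Since $\|(I+nJ_d^*J_d)^{-1}nJ_d^*\|\le\sqrt n/2$, we have
$$\|\Pi_d\|\le1,\qquad|v_d|\le C\sqrt n,\qquad|\Pi_dY-v_d|\le\tfrac12\sqrt{n\mathcal E(\hat f_d)}.$$
Let $\Gamma=(\langle k_{x_i},k_{x_l}\rangle_2)_{i,l}$ and $e=(\langle k_{x_i},f^*\rangle_2)_i$. With $\gamma=\gamma_d$,
$$\Pi_d=I-K_\gamma(K_\gamma^2+n\Gamma)^{-1}K_\gamma,\qquad v_d=nK_\gamma(K_\gamma^2+n\Gamma)^{-1}e .$$
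By Cramer's rule, each entry is a rational function of $\gamma$ of degree at most $2n$. A nonconstant entry takes each value at most $2n$ times, so its total variation is at most $2n$ times the length of its range. The curve $(\Pi_d,v_d)_{d\ge s}$ therefore has Euclidean length at most $Cn^3$. It has a $1/n$-net of at most $Cn^4$ of its points, determined by the inputs.

*Step 3: small balls.* The event $|Y|\le n$ has probability tending to one. On it, for large $n$, the inequality $\mathcal E(\hat f_d)<\eta^2$ for some $d\ge s$ implies $|\Pi_{d'}Y-v_{d'}|\le\eta\sqrt n$ at some net point $d'$.

By Step 1, $\Pi_{d'}$ has $j$ eigenvalues that are at least $\frac18$. The projection of $\varepsilon$ on the span of the corresponding eigenvectors must then lie in a ball of radius $8\eta\sqrt n$, whose center is determined by the inputs. By the projection bound of Appendix A, this has conditional probability at most
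$$\big(C\eta\sqrt{n/j}\big)^j\le\big(C\eta/\sqrt\delta\big)^j\le2^{-j}$$
once $\eta$ is small enough in terms of $\delta$. The union bound over the net is $Cn^42^{-j}\to0$. ∎
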